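# Expert Hypergraphs: How Rare Must a Class Be to Explain a Consensus?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that experts on overlapping sets of classes average their opinions over a hidden state. How extreme must the hidden probabilities be if the reported opinions are moderate? Does the answer depend on how many classes each expert knows? We answer both questions, up to constant factors in the exponent. Take any network of opinions on $n$ classes that is induced by rankings, and shrink it toward indifference by a fixed factor $\lambda\in(0,1)$. For binary experts, it can be generated exactly with all probabilities at least $\exp(-\Theta(n^\lambda))$, and this is optimal. For experts on up to three classes the answer is $\exp(-\Theta(n))$. For experts on up to $q$ classes, with $4\le q\le n$, it is $\exp(-\Theta(nq\ln(en/q)))$. In every case, the hardest network is one in which all experts agree.

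## I. Introduction

In the expert graphs of Mazaheri, Jain and Bruck [1], a network of opinions is consistent if some hidden table of positive probabilities generates it. These probabilities may be arbitrarily small. A consistent network could therefore have no explanation that anyone would find plausible. This paper determines how small the probabilities have to be.

Consider three diagnoses, with one specialist for each pair. Each specialist favors the higher-numbered diagnosis with confidence $60\%$. The following table of patient types explains their reports.

| Type | Frequency | Diagnosis 1 | Diagnosis 2 | Diagnosis 3 |
|---|---|---|---|---|
| A | 7/13 | 1/13 | 3/13 | 9/13 |
| B | 3/13 | 3/13 | 9/13 | 1/13 |
| C | 3/13 | 9/13 | 1/13 | 3/13 |

For instance, the specialist on diagnoses 1 and 3 reports
$$\tfrac7{13}\cdot\tfrac9{10}+\tfrac3{13}\cdot\tfrac14+\tfrac3{13}\cdot\tfrac14=.6 .$$

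Now take $10{,}000$ diagnoses, and let every specialist favor the higher-numbered one with confidence $75\%$. No opinion is extreme, and there is no cycle of preference. Yet we will see that every table explaining these reports has an entry below $10^{-85}$, however many patient types it uses.

### A. Related work

Expert graphs fill the interior of the linear ordering polytope [1], [2]. The proof imitates a ranking by probabilities in geometric progression. Made quantitative, it uses probabilities as small as $\exp(-O(n\ln n))$ for the networks considered here (see Lemma 13). Nonbinary experts are proposed in [1] as future work.

In choice theory, expert hypergraphs are mixed logit models. McFadden and Train [3] showed that these approximate all random utility models. Later work determined which covariates this requires [4] and bounded the number of mixture components [5]. We allow any number of components and bound the range of the utilities. We know of no earlier tight bounds on this range.

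The closest precedents for our binary lower bound concern orderings with boundedly many levels, which cannot retain a fixed advantage on all pairs of a long sequence [6], [7], [8]. Such results show that the range must grow with $n$, but they do not give its exponent. We obtain the exponent from Boole's identity, which also underlies the Stein–Weiss formula for the Hilbert transform of a set [9]. Our binary construction keeps only a fraction of the distance scales in each state, an idea from Valiant's depth reduction [10]. Our ternary construction uses the inverse riffle shuffle [11].

### B. Paper outline

- Section II defines expert hypergraphs and states the main theorem.
- Section III treats binary experts, using an entropy inequality and a convolution identity.
- Section IV shows that ternary experts raise the exponent from $\lambda$ to $1$.
- Section V treats all larger experts.
- Section VI concludes. Two calculations are deferred to the Appendix.

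## II. The expert hypergraph framework

### A. Notation

- The classes are $[n]=\{1,\dots,n\}$. The experts are all sets $S\subseteq[n]$ with $2\le|S|\le q$.
- $\mathbb 1[\cdot]$ is an indicator, $t_+=\max(t,0)$, and $g(t)=\tanh(t/2)$.
- Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute, unless a subscript $\lambda$ allows dependence on $\lambda$.

### B. Expert hypergraphs and their spread

**Definition 1.** A **state** is a vector of scores $\theta\in\mathbb R^n$, representing class probabilities proportional to $e^{\theta_i}$. Its **spread** is $\max_i\theta_i-\min_i\theta_i$. Its situational opinions are
$$f_\theta(i,S)=\frac{e^{\theta_i}}{\sum_{j\in S}e^{\theta_j}},\qquad i\in S.$$
An **expert hypergraph** is an average $\mathbb E f_\theta$ over a random state. We write $\mathcal G_q(B)$ for the set of those generated by states of spread at most $B$.

By Carathéodory's theorem, $\mathcal G_q(B)$ is compact and each of its points is generated by finitely many states. For $q=2$ these are expert graphs on the complete graph.

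**Definition 2.** A ranking $r$ has opinions $f_r(i,S)=\mathbb 1[i\text{ is ranked highest in }S]$. Let $\mathcal H_q$ be their convex hull. Their uniform average is the **indifferent** network $o(i,S)=1/|S|$. The **consensus** of strength $\lambda$ is
$$c_\lambda=\lambda f_{\rm id}+(1-\lambda)o,$$
where the ranking $\rm id$ prefers larger indices.

**Definition 3.** $B_q(n,\lambda)$ is the least $B$ such that $\lambda\mathcal H_q+(1-\lambda)o\subseteq\mathcal G_q(B)$.

**Observation 1.** The set $\mathcal G_q(B)$ is convex and invariant under relabeling of the classes. Hence $B_q(n,\lambda)$ is also the least $B$ with $c_\lambda\in\mathcal G_q(B)$. It is nondecreasing in $q$.

**Theorem 2.** *For all $\lambda\in(0,1)$ and $2\le q\le n$,*
$$B_q(n,\lambda)=\begin{cases}\Theta_\lambda(n^\lambda)&\text{if }q=2,\\ \Theta_\lambda(n)&\text{if }q=3,\\ \Theta_\lambda\big(nq\ln(en/q)\big)&\text{if }q\ge4.\end{cases}$$

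The smallest probability in a state of spread $B$ lies between $e^{-B}/n$ and $e^{-B}$, so this gives the statements in the abstract. The theorem is the combination of Corollary 6 and Lemmas 9 and 11–14. Corollary 6 gives $B_q\ge 2(2^\lambda-1)$ for all $n$ and $q$, so the other lower bounds only need proof for large $n$.

### C. Two tools

Let $\Gamma_1,\dots,\Gamma_n$ be independent of each other and of $\theta$, with $\Pr(\Gamma_i\le t)=\exp(-e^{-t})$. Put
$$X_i=\theta_i+\Gamma_i. \tag{1}$$
It is classical that $f_\theta(i,S)$ is the probability, given $\theta$, that $X_i=\max_{j\in S}X_j$ [12]. In particular, $\mathcal G_q(B)\subseteq\mathcal H_q$.

It will be convenient to move the origin to $o$. Write
$$x_\theta=f_\theta-o,\qquad x_{\rm id}=f_{\rm id}-o,\qquad P=\mathcal H_q-o,\qquad Q(B)=\mathcal G_q(B)-o .$$
The standard cancellation law for convex sets turns approximate constructions into exact ones.

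**Lemma 3.** *If $\mu x_{\rm id}\in Q(B)+\delta P$ with $\delta\ge0$ and $\mu-\delta\ge\lambda$, then $B_q(n,\lambda)\le B$.*

*Proof.* Relabeling and convexity give $\mu P\subseteq Q(B)+\delta P$. Every linear functional $\varphi$ therefore satisfies $(\mu-\delta)\max_P\varphi\le\max_{Q(B)}\varphi$. Since $0\in P$ and $Q(B)$ is compact and convex, $\lambda P\subseteq Q(B)$. ∎

## III. Binary experts

For $q=2$ we use as coordinates the **margins** $f(j,\{i,j\})-f(i,\{i,j\})$, for $i<j$. All margins of $x_{\rm id}$ equal $1$, and those of $x_\theta$ are $g(\theta_j-\theta_i)$.

### A. Lower bound

For $i\ne j$ define
$$\omega_{ij}=\int_{i-1}^{i}\int_{j-1}^{j}\frac{dy\,dx}{y-x}.$$
Then $\omega_{ij}=-\omega_{ji}$, and $\omega_{ij}>0$ for $i<j$.

**Lemma 4.** *We have $\sum_{i<j}\omega_{ij}=n\ln n$. If $z\in\mathbb R^n$ has $k$ distinct entries, then*
$$\sum_{i<j}\omega_{ij}\operatorname{sgn}(z_j-z_i)\le n\ln k .$$

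The proof is in Appendix A. We apply the lemma to a rounding of the scores that preserves every margin.

**Lemma 5.** *A state of spread at most $B$ satisfies*
$$\sum_{i<j}\omega_{ij}\,g(\theta_j-\theta_i)\le n\ln(1+B/2).$$

*Proof.* The function $-\ell g''(\ell)$ is a probability density on $(0,\infty)$. Draw $\ell$ from it, draw $V$ uniformly from $[0,1)$, and set $z_i=\lfloor\theta_i/\ell+V\rfloor$. If $t=\theta_j-\theta_i\ge0$, then
$$\mathbb E\operatorname{sgn}(z_j-z_i)=\mathbb E\min(1,t/\ell)=-\int_0^\infty\min(\ell,t)\,g''(\ell)\,d\ell=g(t).$$
By oddness, the expected sign is also $g(t)$ when $t<0$. The expected number of distinct entries of $z$ is at most
$$1+B\,\mathbb E[1/\ell]=1+Bg'(0)=1+B/2 .$$
Now apply Lemma 4 and Jensen's inequality. ∎

**Corollary 6.** *If all margins of an expert graph in $\mathcal G_2(B)$ are at least $\lambda$, then $B\ge2(n^\lambda-1)$.*

*Proof.* Averaging Lemma 5 over the states gives $\lambda n\ln n\le n\ln(1+B/2)$. ∎

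With $n=10^4$ and $\lambda=1/2$ we get $B\ge198$, which is the claim in the introduction.

### B. Upper bound

The margins in this subsection depend only on $d=j-i$, so we write vectors as functions of $d$. Reversing rankings shows that $P=-P$. We measure errors in the norm $\|y\|=\inf\{t>0:y\in tP\}$.

A **random grid** of mesh $a$ cuts $\mathbb R$ into cells of length $a$, with a uniformly random offset. Cells are numbered from left to right. For an integer $k\ge1$, the pairs $\{i,i+k\}$ split into two perfect matchings of $\mathbb Z$. A **random $k$-matching** is one of the two, chosen uniformly. Let $\Lambda(t)=(1-|t|)_+$.

**Lemma 7.** *For $a>0$ and integers $k\ge1$, we have $\|\Lambda(d/a-k)\|\le2$. In particular, $\|y\|\le2\sum_{d\ge1}|y(d)|$.*

*Proof.* Take a random grid of mesh $a$ and a random $k$-matching of its cells. Rank the matched pairs that contain classes in uniformly random order. Within each pair put the right cell above the left one, and within each cell order the classes randomly.

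Two classes at distance $d$ lie in cells $k$ apart with probability $\Lambda(d/a-k)$, so their margin is half of this. The second claim follows by taking $a=1$. ∎

Both of our families of states are built from a **sawtooth** $\sigma_a$. On each cell of a random grid of mesh $a$, set
$$\sigma_a(x)=(x+V)\bmod 2a,$$
with a fresh uniform $V\in[0,2a)$ for each cell. Two points at distance $d$ share a cell with probability $(1-d/a)_+$. In that case their increment is $d$ with probability $1-d/(2a)$, and $d-2a$ otherwise. Points in different cells have independent uniform values.

Fix a real $K\ge1$, an integer $R\ge2$, a real $s\ge1$, and numbers $\pi_k\ge0$ with $\sum_{k\ge1}k\pi_k\le1$. Put $h(t)=1-g(st)\le2e^{-st}$.

**Window states** respect the order of the classes on one range of distances. For $b>0$, let
$$\theta_i=\sigma_K(i/b)+\xi_i .$$
The $\xi_i$ are independent of the sawtooth and uniform on $[0,1)$. They are mutually independent, with one exception. With probability $\pi_k$ we choose the distance $k$, take a random $k$-matching, and set $\xi_{i+k}=(\xi_i+\frac13)\bmod1$ on its pairs. With the remaining probability no distance is chosen.

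Let $W_b=\mathbb E x_\theta$. The spread is at most $2K+1$.

**Gap states** respect the order outside one range of distances. For $a>0$, take a random grid of mesh $Ra$, and let $N(i)$ be the number of the cell containing $i$. Divide each cell into $R$ equal parts, build $\sigma_a$ on this finer grid, and let
$$\theta_i=s\big(\sigma_a(i)+2aN(i)\big).$$
Let $Y_a=\mathbb E x_\theta$. The spread is at most $s(2n/R+4a)$.

**Lemma 8.** *There are an absolute constant $\kappa>0$ and functions $\Phi,\Psi$ on $(0,\infty)$, depending only on $K$ and $R$ respectively, with the following properties.*

1. *Both $\Phi(t)$ and $\Psi(t)$ lie in $[0,\min(1,2t)]$, and $\Phi(t)=0$ for $t\ge K$.*
2. *$\alpha:=\int_0^\infty\Phi(t)\frac{dt}t=\ln K+O(1)$ and $\beta:=\int_0^\infty\Psi(t)\frac{dt}t=\ln R+\frac12$.*
3. *$W_b(d)=\Phi(d/b)+\frac{\pi_d}2\big(\kappa+O(\min(1,d/b))\big)$.*
4. *$\big\|Y_a-\big(1-\Psi(d/a)-h(d)\big)\big\|=O(\min(1,1/a))$.*

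The proof is a direct calculation, given in Appendix B. We now weight each family by the profile of the other, so that the windows exactly fill the gaps.

**Lemma 9.** $B_2(n,\lambda)=O_\lambda(n^\lambda)$.

*Proof.* Let
$$y=\int_0^\infty\Phi(a)Y_a\frac{da}a+\int_0^\infty\Psi(b)W_b\frac{db}b .$$
Only $a\le K$ contributes, so $y\in(\alpha+\beta)Q(B)$ with $B=s(2n/R+4K)$. The substitution $a=d/b$ gives
$$\int_0^\infty\Phi(a)\Psi(d/a)\frac{da}a=\int_0^\infty\Psi(b)\Phi(d/b)\frac{db}b .$$
These two terms cancel in $y$, leaving
$$y(d)=\alpha-\alpha h(d)+\tfrac12\kappa\beta\pi_d+\mathrm{err}(d).$$
By Lemmas 7 and 8, and since $\min(1,d/b)\le d\min(1,1/b)$,
$$\|\mathrm{err}\|=O\Big(\Big(1+\sum_dd\pi_d\Big)\int_0^\infty\min(1,2t)\min(1,1/t)\frac{dt}t\Big)\le C$$
for an absolute constant $C$.

We choose the parameters in order. First let $R=\lceil n^{1-\lambda}\rceil$ and $K=An^\lambda$. Then
$$(1-\lambda)\alpha-\lambda\beta=(1-\lambda)\ln A+O(1),$$
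which is at least $C$ for a suitable $A=A(\lambda)\ge1$. Next let $\pi_d=2\alpha h(d)/(\kappa\beta)$. Since $\alpha/\beta=O_\lambda(1)$, a suitable $s=s(\lambda)$ ensures $\sum_dd\pi_d\le1$.

With these choices $y=\alpha x_{\rm id}+\mathrm{err}$. Apply Lemma 3 with $\mu=\alpha/(\alpha+\beta)$ and $\delta=C/(\alpha+\beta)$. The choice of $A$ gives $\mu-\delta\ge\lambda$, and $B=O_\lambda(n^\lambda)$. ∎

## IV. Ternary experts

### A. Lower bound

Larger experts reveal correlations between comparisons. Suppose that a random state generates $c_\lambda$, and let $X$ be as in (1).

**Observation 10.** Fix $i$, and let $I_j=\mathbb 1[X_j<X_i]$ for $j\neq i$. Every polynomial $\varphi$ of degree at most $q-1$ satisfies
$$\mathbb E\varphi(I)=\lambda\,\varphi\big((\mathbb 1[j<i])_j\big)+(1-\lambda)\,\mathbb E\varphi(I^*).$$
Here $U$ is uniform on $[0,1]$ and, given $U$, the $I_j^*$ are independent Bernoulli($U$) variables. Indeed, for a nonconstant monomial $\prod_{j\in J}I_j$, both sides equal $c_\lambda(i,J\cup\{i\})$.

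For both remaining lower bounds, let $m=\lfloor n/3\rfloor$. Let $\mathcal L$ be the first $m$ classes, $\mathcal R$ the last $m$, and $\mathcal M$ those in between.

**Lemma 11.** $B_3(n,\lambda)=\Omega_\lambda(n)$.

*Proof.* Suppose that states of spread at most $B$ generate $c_\lambda$. We will show that the value $X_i$ often determines $i$ up to a bounded error. For a nonempty set of classes $J$, define the random $1$-Lipschitz function
$$F_J(t)=\frac1{|J|}\sum_{j\in J}\exp(-e^{\theta_j-t}).$$
For $i\notin J$, $F_J(X_i)$ is the conditional expectation of $|J|^{-1}\sum_{j\in J}I_j$ given $\theta$ and $\Gamma_i$.

Let $\varepsilon=\lambda/10$. Given constants $\gamma$ and $D$, call $i\in\mathcal M$ *good* if:

1. $|\Gamma_i|\le\gamma$.
2. $F_{\mathcal L}(X_i)-F_{\mathcal R}(X_i)\ge\lambda/2$.
3. Every interval $J\subseteq\mathcal M$ with $|J|\ge D$ satisfies $|F_J(X_i)-F_{\mathcal R}(X_i)|\le\varepsilon$ if it starts at $i+1$, and $|F_J(X_i)-F_{\mathcal L}(X_i)|\le\varepsilon$ if it ends at $i-1$.

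The difference in condition 2 is at most $1$ and has mean $\lambda$. That condition therefore holds with probability at least $\lambda/2$.

For an interval $J\subseteq\mathcal M$ starting at $i+1$, conditional Jensen and Observation 10 give
$$\mathbb E\big(F_J(X_i)-F_{\mathcal R}(X_i)\big)^2\le\mathbb E[U(1-U)]\Big(\frac1{|J|}+\frac1m\Big)\le\frac1{|J|}.$$
The same bound holds on the left of $i$. Take $D=k_0^2$, and apply Chebyshev's inequality with tolerance $\varepsilon/2$ at the lengths $k^2$, for $k\ge k_0$. The total failure probability is $O(1/(\varepsilon^2k_0))$. Extending an interval from length $k^2$ to any length below $(k+1)^2$ changes $F_J$ by at most $2/k$. So for sufficiently large $\gamma$ and $k_0$, depending only on $\lambda$, each $i\in\mathcal M$ is good with probability at least $\lambda/4$.

Fix an outcome with at least $\lambda n/12$ good classes. Suppose that $i$ and $i'$ are good, $i'-i>D$, and $|X_i-X_{i'}|\le\varepsilon$. Let $J$ consist of the classes strictly between them. Consecutive terms of
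$$F_{\mathcal L}(X_{i'}),\quad F_J(X_{i'}),\quad F_J(X_i),\quad F_{\mathcal R}(X_i),\quad F_{\mathcal R}(X_{i'})$$
differ by at most $\varepsilon$. This contradicts condition 2 for $i'$.

Thus an interval of length $\varepsilon$ contains $X_i$ for at most $D+1$ good classes. All these values lie in an interval of length $B+2\gamma$, so
$$\lambda n/12\le(D+1)\big(1+(B+2\gamma)/\varepsilon\big).\qquad∎$$

### B. Upper bound

**Lemma 12.** $B_3(n,\lambda)=O_\lambda(n)$.

*Proof.* We show that the errors of the state $\theta_i=si$, for $s\ge1$, can all be repaired at a cost of $O(e^{-s})$, independently of $n$.

*Coordinates.* In a random ranking, $a$ is the middle element of $T=\{a,b,c\}$ with probability
$$f(a,\{a,b\})+f(a,\{a,c\})-2f(a,T). \tag{2}$$
The margins, together with the quantities (2) minus $\frac13$, are thus linear coordinates on $P$. Let $M_{ij}$ and $e_{T,a}$ be the corresponding unit vectors. Define
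$$w_{T,a}=e_{T,a}-\tfrac12(e_{T,b}+e_{T,c}),$$
and, for $i<j$,
$$N_{ij}=\sum_{k>j}(e_{ijk,j}-e_{ijk,i})+\sum_{k<i}(e_{ijk,i}-e_{ijk,j}).$$

*Local modifications.* Rank the classes by independent random labels. Suppose that we change the joint law of the labels within some disjoint blocks, preserving the law of each label and independence between blocks. A pair or triple shares two or more elements with at most one block. The changes to the coordinates therefore add. We use three modifications.

(a) Start from uniform labels $\xi_i\in[0,1)$, which generate $0$. On a block $T=\{a,b,c\}$, set $\xi_a=(\xi_b+\xi_c)\bmod1$. The labels stay pairwise independent, $a$ is never in the middle, and $b$ and $c$ are symmetric. The change is $-w_{T,a}/3$.

(b) Start from the same labels. On a block $i<j$, set $\xi_j=(\xi_i+t)\bmod1$. The margin becomes $1-2t$. Any third class is in the middle with probability $2t(1-t)$, and by reflection $i$ and $j$ are equally likely to be in the middle. With $t=1/\sqrt3$ and $\nu=2t-1>0$, the change is
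$$v_{ij}=\nu\Big(-M_{ij}+\sum_{k\ne i,j}w_{ijk,k}\Big).$$

(c) Start from the labels $\zeta_i+i/(2n)$, where the $\zeta_i$ are fair bits. They generate a point $y\in P$ whose margins are $\frac12$ and whose triple coordinates are $\frac14$ of those of $x_{\rm id}$. On a block $i<j$, set $\zeta_j=\zeta_i$. The margin becomes $1$.

For $k>j$, the middle probabilities of $(i,j,k)$ change from $(\frac14,\frac12,\frac14)$ to $(\frac14,\frac34,0)$. The case $k<i$ is symmetric, and nothing changes for $i<k<j$. The total change is
$$u_{ij}=\tfrac12M_{ij}+\tfrac18N_{ij}-\tfrac14\sum_{k\notin[i,j]}w_{ijk,k}.$$

Combining (b) and (c) gives
$$2M_{ij}+N_{ij}=8u_{ij}+\tfrac2\nu v_{ij}-2\sum_{i<k<j}w_{ijk,k}. \tag{3}$$
Reversing the ranking that generates $y$ negates its margins and preserves its triple coordinates. The resulting point $y'\in P$ satisfies
$$3y+y'=x_{\rm id}. \tag{4}$$

*Decomposing the error.* Let $\varepsilon_d=1/(1+e^{sd})$. The margins of $x_{\rm id}-x_\theta$ are $2\varepsilon_{j-i}$. For $i<j<k$, formula (2) shows that under $\theta$ the middle element is $i$ with probability $\varepsilon_{j-i}+O(e^{-s(k-i)})$. It is $k$ with probability $\varepsilon_{k-j}+O(e^{-s(k-i)})$. Hence
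$$x_{\rm id}-x_\theta=\sum_{i<j}\varepsilon_{j-i}(2M_{ij}+N_{ij})+\sum_T z_T,$$
where $z_T$ is supported on the three coordinates of $T$, sums to zero, and has size $O(e^{-s\operatorname{diam}T})$.

The three vectors $w_{T,a}$ span this zero-sum plane and add up to zero. Using (3), we can therefore write
$$x_{\rm id}-x_\theta=\sum_{i<j}\varepsilon_{j-i}\Big(8u_{ij}+\tfrac2\nu v_{ij}\Big)+\sum_{T}\sum_{a\in T}\rho_{T,a}\big(-w_{T,a}/3\big),$$
with $0\le\rho_{T,a}=O(e^{-s\operatorname{diam}T})$ and with all coefficients invariant under translation.

A block meets at most six of its other translates. The translates of each block thus split into seven families of disjoint blocks. The sum of the changes over one family lies in $P$ for types (a) and (b), and in $P-y$ for type (c).

There are $O(d)$ shapes of diameter $d$. Counting one coefficient per family, the total is $O(\sum_d de^{-sd})=O(e^{-s})$. Consequently
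$$x_{\rm id}-x_\theta+\tau y\in O(e^{-s})P\qquad\text{for some }0\le\tau=O(e^{-s}).$$
Adding $\tau y'/3$ and using (4) gives $(1+\tau/3)x_{\rm id}\in Q(sn)+O(e^{-s})P$. Lemma 3 applies with $s=\ln\frac1{1-\lambda}+O(1)$. ∎

## V. Experts on four or more classes

### A. Upper bound

**Lemma 13.** *For all $2\le q\le n$, we have $B_q(n,\lambda)=O_\lambda(nq\ln(en/q))$.*

*Proof.* We use the Minkowski–Radon theorem: an $N$-dimensional convex body $P$ with centroid $0$ satisfies $-P\subseteq NP$ [13]. Our $P$ has centroid $0$, since this is its only point fixed by every relabeling. Its dimension $N$ satisfies
$$N+1\le\sum_{k=2}^qk\binom nk\le q(en/q)^q .$$

Take $\theta_i=si$. A union bound over adjacent pairs shows that the ranking given by (1) differs from $\rm id$ with probability $\varepsilon\le ne^{-s}$. So $x_\theta=(1-\varepsilon)x_{\rm id}+\varepsilon y$ for some $y\in P$, and
$$x_{\rm id}\in x_\theta+(N+1)\varepsilon P .$$
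Lemma 3 applies with $s=\ln\big(nq(en/q)^q/(1-\lambda)\big)=O_\lambda(q\ln(en/q))$. ∎

### B. Lower bound

**Lemma 14.** *For $4\le q\le n$, we have $B_q(n,\lambda)=\Omega_\lambda(nq\ln(en/q))$.*

*Proof.* Let $n$ be large. We may assume $q\le n/20$: the case $q=\lfloor n/20\rfloor$ gives $\Omega_\lambda(n^2)$, which covers larger $q$ by monotonicity. Set
$$k=\lfloor(q-2)/2\rfloor,\qquad\delta=(2k/m)^k,\qquad\Delta=\tfrac14\ln(1/\delta).$$
The expression $(2k/m)^k$ decreases for $1\le k\le m/(2e)$, so $\delta\le8/n$. Also $k\ge q/5$ and $m/(2k)\ge n/(4q)\ge5$, so $\Delta=\Omega(q\ln(en/q))$.

Suppose that a random state generates $c_\lambda$. Fix $i\in\mathcal M$ and, in the notation of Observation 10, let
$$Z=\frac1m\sum_{a=1}^m(I_a-I_{n+1-a})\in[-1,1].$$
This polynomial equals $1$ at $(\mathbb 1[j<i])_j$. At $I^*$, conditionally on $U$, it is an average of $m$ independent symmetric variables in $[-1,1]$. Its $2k$-th moment there is at most $(2k-1)!!/m^k\le\delta$. Since $2k+1\le q-1$, Observation 10 gives
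$$\mathbb EZ^{2k}\ge\lambda,\qquad\mathbb E\big[Z^{2k}(1-I_j)\big]\le\delta\quad\text{for }j<i. \tag{5}$$

Let $\gamma=\ln(4/\lambda)$ and $V=Z^{2k}\,\mathbb 1[\Gamma_i\le\gamma]$. Then $0\le V\le1$ and $\mathbb EV\ge3\lambda/4$.

Take $j\in\mathcal M$ with $j<i$, and let $t\ge0$. The event $\Gamma_j\ge\gamma+t$ is independent of $(\theta,V)$ and has probability at least $e^{-\gamma-t}/2$. Together with $V>0$ and $\theta_j>\theta_i-t$, it forces $I_j=0$. So (5) yields
$$\mathbb E\big[V\,\mathbb 1[\theta_j>\theta_i-t]\big]\le8e^t\delta/\lambda. \tag{6}$$

Put $\ell=\lceil n^{1/4}\rceil$. Call $i\in\mathcal M$ *separated* if:

1. $\theta_j\le\theta_i-\Delta$ for all $j\in\mathcal M$ with $i-\sqrt n\le j<i$.
2. Fewer than $\ell$ classes $j\in\mathcal M$ with $j<i$ have $\theta_j>\theta_i$.

Applying (6) with $t=\Delta$ and with $t=0$ gives
$$\mathbb E\big[V\,\mathbb 1[i\text{ is not separated}]\big]\le\frac8\lambda\Big(\sqrt n\,\delta^{3/4}+\frac{n\delta}\ell\Big)=O_\lambda(n^{-1/4}).$$
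Each $i\in\mathcal M$ is therefore separated with probability at least $\lambda/2$. Fix a state with at least $\lambda n/6$ separated classes.

List these classes in order, and cut the list wherever consecutive indices differ by more than $\sqrt n$. This gives at most $\sqrt n+1$ runs. Within a run, the score rises by at least $\Delta$ at every step. Delete the last $\ell$ members of each run, or the whole run if it is shorter.

Consider survivors $j<i$ in different runs. The $\ell$ classes deleted from the run of $j$ all precede $i$ and have scores at least $\theta_j+\Delta$. By condition 2, one of them has score at most $\theta_i$. Thus the score rises by at least $\Delta$ between any two consecutive survivors, and the spread is at least
$$\big(\lambda n/6-O(n^{3/4})\big)\Delta .\qquad∎$$

## VI. Conclusion

We have determined, for every size of expert, how small the hidden probabilities must be to generate all moderate networks of opinions. For binary experts, the strength of the opinions sets the exponent. For larger experts, it affects only the constant.

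Corollary 6 requires only inequalities on the opinions, so it is stable under small errors. Lemma 14 uses the reported values to high precision. The spread needed by nonbinary experts when a fixed additive error is allowed is left open, as is the dependence of the constants on $\lambda$.

## Appendix

### A. Proof of Lemma 4

Put $L(t)=t\ln t$. Let $E$ and $F$ be finite unions of bounded intervals, with disjoint interiors. We claim that
$$\int_E\int_F\frac{dy\,dx}{y-x}\le L(|E|+|F|)-L(|E|)-L(|F|). \tag{7}$$
The integral converges absolutely. Write $F=\bigcup_{u=1}^p[a_u,b_u]$ with disjoint closed intervals. For $x\notin F$, the inner integral is $\ln\Pi(x)$, where
$$\Pi(x)=\prod_{u=1}^p\frac{x-b_u}{x-a_u}.$$

Fix $\tau>1$. On the gap immediately left of $a_u$, the function $\Pi$ runs from $0$ to $\infty$, or from $1$ to $\infty$ on the unbounded gap. Each of these $p$ gaps thus contains a root $c_u$ of
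$$\tau\prod_u(x-a_u)-\prod_u(x-b_u).$$
This polynomial has degree $p$, so there are no other roots. To the right of $F$ we have $\Pi<1$. Therefore $\{x\notin F:\Pi(x)>\tau\}=\bigcup_u(c_u,a_u)$. By Vieta's formula, this set has measure $|F|/(\tau-1)$. This is Boole's argument.

Integrating over levels gives
$$\int_E\ln\Pi\le\int_0^\infty\min\Big(|E|,\frac{|F|}{e^t-1}\Big)dt=\int_0^{|E|}\ln\Big(1+\frac{|F|}v\Big)dv,$$
which is the right side of (7). Equality holds when $E$ and $F$ are adjacent intervals with $E$ on the left.

Now represent class $i$ by $[i-1,i]$. Let $E_1,\dots,E_k$ be the level sets of $z$, in increasing order of value. Apply (7) to each $E_a$ and $\bigcup_{b>a}E_b$. The right sides telescope, so
$$\sum_{i<j}\omega_{ij}\operatorname{sgn}(z_j-z_i)=\sum_{z_i<z_j}\omega_{ij}\le L(n)-\sum_aL(|E_a|)\le n\ln k .$$
For $z_i=i$ every step is an equality, which gives $\sum_{i<j}\omega_{ij}=n\ln n$. ∎

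### B. Proof of Lemma 8

*Window states.* Let $\bar g(t)=\mathbb Eg(t+\xi-\xi')$, with $\xi,\xi'$ independent and uniform on $[0,1)$. The function $\bar g$ is odd. Its derivative is a convolution of even log-concave functions, so $\bar g$ is concave on $[0,\infty)$. There we also have $\bar g(t)\le\min(1,t/2)$ and $1-\bar g(t)=O(e^{-t})$.

An unmatched pair has margin $\Phi(d/b)$, where
$$\Phi(t)=\Big(1-\frac tK\Big)_+\Big[\Big(1-\frac t{2K}\Big)\bar g(t)-\frac t{2K}\,\bar g(2K-t)\Big].$$
For $t\le K$ the bracket is nonnegative, because $\bar g(t)/t$ is nonincreasing. In the same range, $\bar g(t)-2t/K\le\Phi(t)\le\bar g(t)$. This proves parts 1 and 2 for $\Phi$.

A pair at distance $d$ is matched with probability $\pi_d/2$. In that case $\xi_j-\xi_i$ equals $\frac13$ with probability $\frac23$, and $-\frac23$ otherwise. Let
$$\kappa=\tfrac23g(\tfrac13)-\tfrac13g(\tfrac23),$$
which is positive by strict concavity. With $t=d/b$, the sawtooth increment equals $t$ except with probability at most $2t$. Since $g$ is bounded and Lipschitz, a matched pair has margin $\kappa+O(\min(1,t))$. As $\Phi(t)\le\min(1,t)$, part 3 follows.

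*Gap states.* Let
$$\Psi(t)=(1-t/R)_+-(1-t)_+^2 .$$
Parts 1 and 2 for $\Psi$ follow by inspection and direct integration. Ranking the classes by their scores gives the margin
$$\mathbb E\operatorname{sgn}(\theta_j-\theta_i)=\min\Big(1,\frac d{Ra}\Big)+\Big(1-\frac da\Big)_+^2=1-\Psi(d/a).$$
Both this vector and $Y_a$ lie in $P$, and $\|h\|=O(1)$ by Lemma 7. This proves part 4 for $a<1$.

For $a\ge1$, we split the difference $1-\Psi(d/a)-Y_a(d)$ into three cases.

- Pairs in the same fine cell contribute
$$\Big(1-\frac da\Big)_+\Big[\Big(1-\frac d{2a}\Big)h(d)-\frac d{2a}h(2a-d)\Big].$$
This differs from $h(d)$ by at most $2dh(d)/a+h(a)\mathbb 1[d<a]$, whose sum over $d$ is $O(1/a)$.
- Pairs in different fine cells of the same coarse cell contribute $0$, by symmetry.
- Pairs in different coarse cells contribute $\sum_{k\ge1}\eta_k\Lambda\big(\frac d{Ra}-k\big)$, where $\eta_k=\mathbb Eh\big(2a(k+\xi-\xi')\big)$. Conditioning on $\xi'$ gives $\sum_k\eta_k\le\int_0^\infty h(2av)\,dv\le1/a$.

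Lemma 7 now gives part 4. ∎
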